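# Algorithm Unfolding for MMV Problems Beyond the Coherence Bound: Matrix Thresholds and Recovery up to a Low-Rank Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper studies unfolded block thresholding for the multiple measurement vector (MMV) problem at sparsity levels where stable recovery may be impossible. Known worst-case guarantees for such networks require a sparsity $s\lesssim 1/\mu$, where $\mu$ is the coherence, however many measurement vectors are available. We keep the Kronecker weights but threshold in a $d\times d$ metric computed from the current iterate, so that nothing is trained. For every measurement matrix, the resulting network recovers every approximately row-sparse signal from noisy data, stably and at a linear rate, up to an error of rank $3r$. Here $r$ counts the dimensions in which the robust null space property fails. We prove that no decoder, efficient or not, improves on this by more than constant factors, again for every measurement matrix. We then show $r\le 72s^2\mu^2$, which is of optimal order. As a consequence, every signal with rows in general position is recovered exactly for $s<\sqrt d/(12\mu)$, provided that any $4s+1$ columns are independent. Finally, we treat circular convolutions and Gaussian matrices. For the latter, $O(s)$ measurements leave an error of only logarithmic rank.*

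## 1 Introduction

This paper brings together deep unfolding of the block iterative shrinkage thresholding algorithm (BISTA) and the question of how much several measurement vectors help in the worst case. Gregor and LeCun proposed to treat the iterations of a thresholding algorithm as layers of a network [1]. Liu et al. replaced the learned weights by an analytical matrix of small cross coherence $\mu$ [2], and Chen et al. computed the thresholds from the current iterate [3]. Hauffen, Jung and Mücke carried the analytical approach over to $d$ jointly sparse signals, using weights of the form $B\otimes I_d$ [4]. They observed that the block coherence of this model decreases like $1/d$. The factor cancels in their convergence theorem, which requires $s<(1+1/\mu)/2$ for every $d$, and they name the sparsity assumption as a remaining limitation.

The same bound appears for greedy and convex methods [5]. Davies and Eldar proved that simultaneous matching pursuit and $\ell_{2,1}$-minimization gain nothing in the worst case, even for signals of high rank [6]. Gains are known for random signals [7], for a fixed signal and a random matrix [8], and for signals of full rank $s$, where MUSIC applies [9]. For lower rank, Lee, Bresler and Junge [10] and Kim et al. [11] obtained guarantees that improve with the number of independent rows. To hold for all supports, these need a restricted isometry condition of order at least $s+1$, which coherence certifies only for $s\lesssim1/\mu$. Petrosyan, Pieper and Tran studied a whitened $\ell_{2,1}$-penalty [12]. They proved that its minimizer is correct for rank $s$, and used a condition related to our Definition 3 to show that minimizers exist.

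We determine what can still be recovered, uniformly and stably, once the restricted isometry and null space properties have failed. The answer is the whole signal except for an error of low rank. For every measurement matrix, one training-free network attains the best possible guarantee of this kind up to constant factors (Theorems 1 and 2). To our knowledge, Corollary 1 is the first worst-case guarantee for general incoherent matrices that passes the scale $1/\mu$ by an unbounded factor for signals of rank much smaller than $s$.

The network combines three known ideas: logarithmic reweighting [13], normalization by a scatter matrix as in Tyler's estimator [14], and the surrogate functional behind iterative thresholding [15]. The converse follows the pattern of Cohen, Dahmen and DeVore [16].

### 1.1 Multiple Measurement Vector Problems

We observe
$$Y=KX+E,\qquad K\in\mathbb R^{m\times n},\quad X\in\mathbb R^{n\times d},\tag{1}$$
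with arbitrary noise $E$. The rows of $X$, written as column vectors, are $x_1,\dots,x_n\in\mathbb R^d$, and likewise for other matrices. They are the blocks of $\operatorname{vec}(X^T)$, on which (1) acts through $K\otimes I_d$.

We call $X$ *$s$-row-sparse* if it has at most $s$ nonzero rows. Its rows are *$p$-wise independent* if any $p$ or fewer nonzero rows are linearly independent. General position is the case $p=d$. We write $\|X\|_{2,1}=\sum_i\|x_i\|_2$, and $\operatorname{tail}_s(X)$ for the same sum without its $s$ largest terms.

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For an index set $J$, the matrix $K_J$ consists of the columns and $X_J$ of the rows in $J$. We use $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition 1.** A matrix $B\in\mathbb R^{m\times n}$ is an *analytical weight matrix with coherence $\mu$* if $B^TK$ has unit diagonal and all its other entries are at most $\mu$ in absolute value.

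The smallest such $\mu$ is the generalized mutual coherence of [2, 4]. If $K$ has unit columns, then $B=K$ gives the ordinary coherence.

### 1.2 Recovery up to a Low-Rank Error

**Definition 2.** For a matrix $M$ and an integer $p\ge0$ we set
$$\operatorname{dist}_p(M)=\min\{\|M-M'\|_F:\operatorname{rank}M'\le p\}.$$

Thus $\operatorname{dist}_p(\hat X-X)$ is small if $\hat Xu\approx Xu$ for all combinations $u$ of the $d$ channels in a subspace of codimension $p$. The following quantity determines which $p$ is possible.

**Definition 3.** Let $t,\tau>0$. A subspace $\mathcal V\subset\mathbb R^n$ is *$(t,\tau)$-defective* if there is $\omega\in[0,\infty)^n$ with $\sum_i\omega_i\le t$ such that
$$\sum_{i=1}^n\frac{v_i^2}{\omega_i}+\tau^2\|Kv\|_2^2<\|v\|_2^2\qquad\text{for all }v\in\mathcal V\setminus\{0\}.\tag{2}$$
The *defect* $\operatorname{def}(K;t,\tau)$ is the largest dimension of such a subspace.

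The minimum of $\sum_iv_i^2/\omega_i$ over $\omega$ is $\|v\|_1^2/t$. Hence a defective subspace consists of compressible vectors that $K$ almost annihilates. The defect vanishes exactly when
$$\|v\|_2^2\le\frac{\|v\|_1^2}{t}+\tau^2\|Kv\|_2^2\qquad\text{for all }v.$$
Up to constants, this is the robust null space or width property that characterizes classical stable recovery [16, 17, 18].

## 2 Unfolded BISTA with Matrix Thresholds

### 2.1 Matrix Thresholds

For a positive definite $A\in\mathbb R^{d\times d}$ and $\alpha>0$, let $\|x\|_A=(x^TA^{-1}x)^{1/2}$ and
$$\eta_{\alpha,A}(x)=\max\Big\{0,\,1-\frac{\alpha}{\|x\|_A}\Big\}\,x .$$
This operator sets an ellipsoid to zero. For $A=I_d$ it is block soft thresholding. The next lemma shows what the extra freedom does to the analytical network of [4].

**Lemma 1.** *Let $X$ be $s$-row-sparse, let $Y=KX$, and let $B$ have coherence $\mu>0$. Suppose that $Z$ vanishes outside the support of $X$ and that $V=Z-X$ has rank $d$. Put $A=s\mu^2V^TV$, and obtain $Z_+$ by applying $\eta_{1,A}$ to the rows of $Z-B^T(KZ-Y)$. Then $Z_+$ vanishes outside the support of $X$, and $V_+=Z_+-X$ satisfies*
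$$\det(V_+^TV_+)^{1/d}\le\frac{4s^2\mu^2}{d}\,\det(V^TV)^{1/d}.$$

The norm of the error may grow, but its volume contracts as soon as $s<\sqrt d/(2\mu)$. The lemma is only a motivation, since its threshold depends on the unknown error. We now construct thresholds from the data.

### 2.2 The Unfolded Network

Fix integers $s\ge1$, $r\ge0$ and a number $\tau>0$, and set
$$s_0=\tfrac52s,\qquad q=2r+\tfrac12,\qquad L=\max\{1,4\tau^2\|K\|_2^2\},\qquad\gamma=4\tau^2/L .$$
A *state* is a pair $(Z,w)\in\mathbb R^{n\times d}\times[0,\infty)^n$ such that $z_i=0$ whenever $w_i=0$. It is *admissible* if
$$\sum_i\frac{w_i}{1+w_i}\le s_0.\tag{3}$$
To a state we attach the $d\times d$ matrix
$$Q(Z,w)=4\tau^2(Y-KZ)^T(Y-KZ)+\sum_i\frac{z_iz_i^T}{w_i}$$
and a *level* $\lambda$. If $\operatorname{rank}Q\le2r$, the level is $0$. Otherwise it is the unique positive solution of
$$\operatorname{tr}\big(Q(Q+\lambda I_d)^{-1}\big)=q.\tag{4}$$

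**Algorithm 1.** Start from $(Z,w)=(0,0)$. A layer leaves a state of level $0$ unchanged. It maps any other state to $(Z^+,w^+)$ as follows.

1. Set $A=Q(Z,w)+\lambda I_d$ and $\beta_i=\sqrt{q/(s_0(1+w_i))}$.
2. Set $H=Z-\gamma K^T(KZ-Y)$ and $z_i^+=\eta_{\beta_i/L,\,A}(h_i)$.
3. Set $\tilde w_i=\|z_i^+\|_A/\beta_i$ and $w^+=\tilde w/\rho$, where $\rho\ge1$ is the smallest number for which $w^+$ satisfies (3).

After $k$ layers, choose among the $k+1$ states one of smallest level. For this state let $J=\{i:w_i\ge5\}$. The output $\hat X$ is $Z$ with the rows outside $J$ set to zero.

The linear part of each layer is that of BISTA, with the fixed weight $K^T\otimes I_d$. The thresholds cost $O((m+n)d^2+d^3)$ operations and two monotone scalar equations. We work in exact real arithmetic. The network needs neither training data nor the noise level.

## 3 Upper and Lower Bound

### 3.1 Upper Bound

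Our only hypothesis is that the parameter $r$ is large enough.

**Assumption 1.** $\operatorname{def}(K;8s,\tau)\le r$.

**Theorem 1.** *Under Assumption 1, for every $d$, every $X\in\mathbb R^{n\times d}$ and every $E\in\mathbb R^{m\times d}$, the output after $k$ layers is $3s$-row-sparse and satisfies*
$$\operatorname{dist}_{3r}(\hat X-X)\le150\,\mathcal E+16\,\tau\|Y\|_F\exp\Big(-\frac{k}{10^4L}\Big),\tag{5}$$
*where*
$$\mathcal E^2=\frac2s\operatorname{tail}_s(X)^2+4\tau^2\|E\|_F^2 .$$

The proof is given in Appendix A. For $r=0$ this is the usual stable recovery bound of compressed sensing [19]. For $r>0$ the right-hand side keeps the same form, and the exceptional rank does not grow with $d$.

The bound also controls the support. The rows of $X$ outside $J$ form a submatrix of $X-\hat X$. Up to the right-hand side of (5), all missed rows therefore lie in one subspace of dimension at most $3r$.

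### 3.2 Lower Bound

The defect is an obstruction for every method, including networks with arbitrary learned weights and exhaustive search.

**Theorem 2.** *Let $d>4p$ and $C_1,C_2>0$. Suppose that some map $\Delta:\mathbb R^{m\times d}\to\mathbb R^{n\times d}$ satisfies*
$$\operatorname{dist}_p\big(\Delta(KX+E)-X\big)\le\frac{C_1}{\sqrt s}\operatorname{tail}_s(X)+C_2\|E\|_F\tag{6}$$
*for all $X$ and $E$. Then $\operatorname{def}\big(K;\,s/(4C_1^2),\,2C_2\big)\le4p$.*

Suppose that any decoder satisfies (6) for a given $K$, with $s\ge32C_1^2$. Then Theorem 1 applies with sparsity $\lfloor s/(32C_1^2)\rfloor$, $\tau=2C_2$ and $r=4p$. Algorithm 1 thus matches that decoder up to constant factors in sparsity, rank and noise amplification. It needs $O(1+C_2^2\|K\|_2^2)$ layers to halve the last term of (5).

### 3.3 Exact Recovery

Without noise, qualitative independence conditions remove the low-rank error. The final step below is the subspace augmentation of MUSIC from [10].

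**Theorem 3.** *Let Assumption 1 hold, and let any $4s+1$ or fewer columns of $K$ be independent. Let $X\ne0$ be $s$-row-sparse with $(2r+1)$-wise independent rows, and let $Y=KX$. Let $\Pi_I$ be the orthogonal projection onto $(\operatorname{range}K_I)^\perp$, and let $\chi$ be the smallest nonzero singular value among the matrices $\Pi_IY$ with $|I|\le3s$. If*
$$k\ge10^4L\log\big(8\sqrt L\,\|Y\|_F/\chi\big),$$
*then $X$ is the unique solution of $KX'=Y$ whose rows are supported in*
$$\hat S=\{i:K_{:,i}\in\operatorname{range}[K_J\ \ Y]\}.$$

The conditioning of the rows and of the column subsets enters only through a logarithm. For rational data, $\log(\|Y\|_F/\chi)$ is polynomial in the input length.

## 4 Bounding the Defect

### 4.1 Bound by an Analytical Weight Matrix

An analytical weight matrix is a checkable certificate for Assumption 1.

**Theorem 4.** *Let $B$ have coherence $\mu$. If $\tau\ge3\|B\|_2$, or if $B=K$ and $\tau\ge2$, then*
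$$\operatorname{def}(K;t,\tau)\le\tfrac98\,t^2\mu^2 .$$

**Corollary 1.** *Run Algorithm 1 with such a $\tau$ and $r=\lfloor72s^2\mu^2\rfloor$.*

1. *The bound (5) holds for all $X$ and $E$, with exceptional rank at most $216s^2\mu^2$.*
2. *Suppose that any $4s+1$ or fewer columns of $K$ are independent and that*
$$s<\frac{\sqrt p}{12\,\mu}.\tag{7}$$
*Then every $s$-row-sparse $X$ with $p$-wise independent rows is recovered exactly from $Y=KX$, as in Theorem 3.*

Indeed, Theorem 4 gives Assumption 1, and (7) gives $2r+1\le p$. For $\mu\asymp m^{-1/2}$ and rows in general position, the permitted sparsity rises from order $\sqrt m$ to order $\sqrt{dm}$, for $d\le m$.

In the noiseless case $L$ can always be made polynomial. Write $K=CK'$, where $C$ is injective and $K'$ has orthonormal rows, and run the network on $K'$ and $C^+Y$. The weight matrix $C^TB$ has the same coherence and has norm $\|B^TK\|_2\le1+n\mu$. Hence one can take $L\le36(1+n\mu)^2$. The linear step becomes $Z-K^+(KZ-Y)$, which is the closed-form weight of [4] up to its diagonal normalization.

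The order $s^2\mu^2$ cannot be improved, even for noiseless and exactly sparse signals.

**Theorem 5.** *Let $d$ be a power of two that divides $s$. There is a matrix $K$ with unit columns and coherence $\mu=\sqrt d/s$ with the following property. For every decoder $\Delta$ there is an $s$-row-sparse $X\in\mathbb R^{2s\times d}$ such that*
$$\operatorname{rank}\big(\Delta(KX)-X\big)\ge\tfrac12s^2\mu^2 .$$

### 4.2 Circular Matrix Case

Let $K=\operatorname{circ}(g)\in\mathbb R^{n\times n}$ be a rank-deficient circular convolution, as in [4]. Let $\Omega$ be the support of the discrete Fourier transform of $g$, let $m=|\Omega|$ denote the rank, and put
$$\mu_\Omega=\max_{1\le a<n}\frac1m\Big|\sum_{j\in\Omega}e^{2\pi\mathrm iaj/n}\Big| .$$
Filtering the data with $\sqrt{n/m}\,K^+$ replaces $K$ by $\sqrt{n/m}\,K^+K$. This matrix has unit columns and coherence $\mu_\Omega$. Corollary 1 therefore applies to the filtered model with $\tau=2$ and $L=16n/m$, and the linear part of each layer is a convolution.

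If $n$ is prime, all square submatrices of the Fourier matrix are invertible [20], so any $m$ columns are independent. For example, let $n\equiv1\pmod4$ be prime and let $\Omega$ consist of the nonzero squares modulo $n$. The quadratic Gauss sum gives $\mu_\Omega=1/(\sqrt n-1)$. For this explicit convolution, every $s$-row-sparse signal with $p$-wise independent rows is recovered exactly if
$$s<\min\Big\{\frac{\sqrt p\,(\sqrt n-1)}{12},\ \frac{n-1}8\Big\}.$$
With $p\approx\sqrt n$ this permits a sparsity of order $n^{3/4}$. The guarantee of [4] and MUSIC both stop at order $\sqrt n$ for signals of this rank.

### 4.3 Gaussian Matrix Case

**Theorem 6.** *Let $1\le t\le n$ be an integer and $\Lambda=\log(en/t)$.*

1. *If $K$ has independent $N(0,1/m)$ entries and $m\ge10^4t$, then $\operatorname{def}(K;t,4)\le10^4\,t\Lambda/m$ with probability at least $1-e^{-m/64}$.*
2. *There is an absolute constant $c>0$ such that, for $m\ge\Lambda$, every $K\in\mathbb R^{m\times n}$ and every $\tau$ satisfy $\operatorname{def}(K;t,\tau)\ge\lfloor c\,t\Lambda/m\rfloor$.*

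Uniform stable recovery in the classical sense needs $m\gtrsim s\log(en/s)$ [19]. Theorems 1, 2 and 6 describe the range between order $s$ and this threshold. There the optimal exceptional rank has order $s\log(en/s)/m$. In particular, with $O(s)$ Gaussian measurements per channel, the network stably recovers every $s$-row-sparse signal up to rank $O(\log(en/s))$.

## 5 Conclusion

We showed that BISTA with Kronecker weights and data-dependent matrix thresholds recovers every approximately row-sparse signal up to a low-rank error. The guarantee is optimal up to constants for every measurement matrix. In terms of coherence, $d$ measurement vectors in general position gain a factor of order $\sqrt d$ in sparsity.

The constants are not optimized, and we report no numerical experiments. Condition (7) improves on $s\approx1/(2\mu)$ only for $p>36$. The exact recovery step of Theorem 3 is not claimed to be stable. Under its hypotheses the signal is always unique, so any obstruction to exact recovery beyond (7) would be computational, and we do not prove one.

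# Appendices

## A Proof of Theorem 1

We repeatedly use the inequality
$$\frac{\|x+y\|^2}{a+b}\le\frac{\|x\|^2}{a}+\frac{\|y\|^2}{b},\qquad a,b\ge0.\tag{8}$$
Let $S$ index the $s$ largest rows of $X$. For $i\notin S$ put $\xi_i=\frac s2\|x_i\|_2/\operatorname{tail}_s(X)$, so that $\sum_{i\notin S}\xi_i\le s/2$. The matrix
$$N=4\tau^2E^TE+\sum_{i\notin S}\frac{x_ix_i^T}{\xi_i}$$
has trace $\mathcal E^2$.

For a state $(Z,w)$ write $V=Z-X$ and $R=Y-KZ$, so that $KV=E-R$. Split $Q=Q_0+Q_1$ with
$$Q_0=4\tau^2R^TR+\sum_{i\notin S}\frac{z_iz_i^T}{w_i},\qquad Q_1=\sum_{i\in S}\frac{z_iz_i^T}{w_i}.$$

**Step 1: Control of the error on most channels.** We claim that every admissible state has a subspace $\mathcal U\subset\mathbb R^d$ of codimension at most $r$ with
$$\|Vu\|_2^2\le u^T(Q_0+N)u\qquad\text{for all }u\in\mathcal U.\tag{9}$$

Put $\omega_i=2$ for $i\in S$ and $\omega_i=2(w_i+\xi_i)/(1+w_i+\xi_i)$ otherwise. By (3),
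$$\sum_i\omega_i\le2(s+s_0+s/2)=8s.$$
If $\omega_i=0$, then the $i$th row of $V$ vanishes. Hence
$$f(u)=\sum_i\frac{(Vu)_i^2}{\omega_i}+\tau^2\|KVu\|_2^2-\|Vu\|_2^2$$
is a finite quadratic form on $\mathbb R^d$. On a subspace where $f$ is negative definite, $V$ is injective and its image is $(8s,\tau)$-defective. So $f$ has at most $r$ negative eigenvalues.

Let $\mathcal U$ be spanned by the remaining eigenvectors. We have $2/\omega_i=1$ on $S$ and $2/\omega_i=1+1/(w_i+\xi_i)$ outside $S$. The inequality $2f(u)\ge0$ therefore reads
$$\|Vu\|_2^2\le\sum_{i\notin S}\frac{(z_i^Tu-x_i^Tu)^2}{w_i+\xi_i}+2\tau^2\|Eu-Ru\|_2^2 .$$
Applying (8) to each term gives (9).

**Step 2: A small level implies a small error.** Consider an admissible state of level $\lambda$, and let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $Q$. We first show
$$\sum_{j>2r}\kappa_j\le2q\lambda.\tag{10}$$
This is clear for $\lambda=0$. Otherwise put $y_j=\kappa_j/(\kappa_j+\lambda)$ and $y=y_{2r+1}$. By (4), $(2r+1)y\le q$, so $1-y\ge1/(4r+2)$. Also
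$$\sum_{j>2r}y_j\le q-2ry=2r(1-y)+\tfrac12 .$$
Since $\kappa_j\le\lambda y_j/(1-y)$ for $j>2r$, the sum in (10) is at most $\lambda(2r+2r+1)=2q\lambda$.

Let $P$ project orthogonally onto the intersection of $\mathcal U$ with the span of the eigenvectors of index $j>2r$. Its kernel has dimension at most $3r$, and $\operatorname{tr}(PQ)\le2q\lambda$. By (9),
$$\|VP\|_F^2\le2q\lambda+\mathcal E^2 .$$
For $J=\{i:w_i\ge5\}$, condition (3) gives $|J|\le3s$. Moreover
$$\|Z_{J^c}u\|_2^2\le5\,u^TQu\qquad\text{for all }u,\tag{11}$$
so $\|Z_{J^c}P\|_F^2\le10q\lambda$. The matrix $\hat X$ obtained from this state thus satisfies
$$\operatorname{dist}_{3r}(\hat X-X)\le\|(\hat X-X)P\|_F\le\mathcal E+4.6\sqrt{q\lambda}.\tag{12}$$

**Step 3: A layer minimizes a majorant of a potential.** Define
$$G(Q)=\inf_{\ell>0}\Big\{\log\ell+\frac1q\log\det\big(I_d+Q/\ell\big)\Big\},$$
$$\Phi(Z,w)=G\big(Q(Z,w)\big)+\frac1{s_0}\sum_i\log(1+w_i).$$
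The derivative of the braces with respect to $\log\ell$ is $1-\frac1q\operatorname{tr}(Q(Q+\ell I_d)^{-1})$, which is nondecreasing. If the level $\lambda$ is positive, the infimum is therefore attained at $\ell=\lambda$, and
$$\log\lambda\le\Phi(Z,w).\tag{13}$$

Fix a state with $\lambda>0$, and let $T=A^{-1/2}$. For any state $(Z',w')$, with $Q'=Q(Z',w')$, put
$$\begin{aligned}M(Z',w')={}&\frac1q\operatorname{tr}\big(A^{-1}(Q'-Q)\big)+\frac1{s_0}\sum_i\frac{w_i'-w_i}{1+w_i}\\&+\frac1q\Big(L\|(Z'-Z)T\|_F^2-4\tau^2\|K(Z'-Z)T\|_F^2\Big).\end{aligned}$$
The second line is nonnegative. Taking $\ell=\lambda$ in $G(Q')$ and using the concavity of $\log\det$ and $\log$, we get
$$\Phi(Z',w')-\Phi(Z,w)\le M(Z',w').$$

Expanding the squares shows that, up to an additive constant,
$$qM(Z',w')=\sum_i\Big(L\|z_i'-h_i\|_A^2+\frac{\|z_i'\|_A^2}{w_i'}+\beta_i^2w_i'\Big).$$
The optimal $w_i'$ is $\|z_i'\|_A/\beta_i$, which turns the last two terms into $2\beta_i\|z_i'\|_A$. The optimal $z_i'$ is then $\eta_{\beta_i/L,A}(h_i)$. Hence $(Z^+,\tilde w)$ minimizes $M$ over all states.

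Dividing $\tilde w$ by $\rho$ does not increase $\Phi$. Indeed, $Q(Z^+,\tilde w/\rho)\preceq\rho\,Q(Z^+,\tilde w)$. Since $G$ is monotone and $G(\rho Q)=G(Q)+\log\rho$, the first term of $\Phi$ grows by at most $\log\rho$. For $1\le\rho'<\rho$ the vector $\tilde w/\rho'$ violates (3), so
$$\frac{d}{d\log\rho'}\,\frac1{s_0}\sum_i\log\Big(1+\frac{\tilde w_i}{\rho'}\Big)\le-1.$$
The second term thus falls by at least $\log\rho$. We conclude that
$$\Phi(Z^+,w^+)-\Phi(Z,w)\le M(Z',w')\qquad\text{for every state }(Z',w').\tag{14}$$

**Step 4: Descent above the noise level.** We claim that an admissible state with $\lambda>0$ and $q\lambda\ge1000\,\mathcal E^2$ satisfies
$$\Phi(Z^+,w^+)\le\Phi(Z,w)-\frac1{5000L}.\tag{15}$$
By (14), it suffices to exhibit one good competitor.

For this step, multiply $X,Y,E,Z,V,R$ on the right by $T$, multiply $Q,Q_0,Q_1,N$ by $T$ on both sides, and keep the notation. The numbers $w_i,\xi_i$ are unchanged, and $A$ becomes $I_d$. By (4) and the hypothesis,
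$$Q\preceq I_d,\qquad\operatorname{tr}Q=q,\qquad\nu:=\operatorname{tr}N\le\mathcal E^2/\lambda\le q/1000 .$$
Inequality (9) now holds on $T^{-1}\mathcal U$. Let $P$ be the orthogonal projection onto this subspace and put $a_j=\operatorname{tr}(PQ_j)$. Since $\operatorname{tr}((I_d-P)Q)\le r\le q/2$, we have
$$q/2\le a_0+a_1\le q,\qquad\|VP\|_F^2\le a_0+\nu.\tag{16}$$

For $0<\epsilon\le1$ define the state
$$Z'=Z-\epsilon VP,\qquad w_i'=\begin{cases}(1+\epsilon)w_i+\epsilon,&i\in S,\\ w_i+\epsilon\xi_i/20,&i\notin S.\end{cases}$$
Since $Z'(I_d-P)=Z(I_d-P)$ and $w'\ge w$, we have $\operatorname{tr}((I_d-P)(Q'-Q))\le0$.

On the range of $P$ we have $Pz_i'=Pz_i-\epsilon Pv_i=(1-\epsilon)Pz_i+\epsilon Px_i$ and $(Y-KZ')P=(1-\epsilon)RP+\epsilon EP$. Inequality (8) gives
$$\begin{aligned}\frac{\|Pz_i'\|_2^2}{w_i'}&\le\frac{\|Pz_i\|_2^2}{(1+\epsilon)w_i}+\epsilon\|Pv_i\|_2^2&&(i\in S),\\ \frac{\|Pz_i'\|_2^2}{w_i'}&\le(1-\epsilon)^2\frac{\|Pz_i\|_2^2}{w_i}+20\epsilon\frac{\|Px_i\|_2^2}{\xi_i}&&(i\notin S),\\ \frac{\|(Y-KZ')P\|_F^2}{1+\epsilon/20}&\le(1-\epsilon)^2\|RP\|_F^2+20\epsilon\|EP\|_F^2 .\end{aligned}$$
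Summing and using (16),
$$\operatorname{tr}(PQ')\le\Big(1+\frac\epsilon{20}\Big)(1-\epsilon)^2a_0+\frac{a_1}{1+\epsilon}+\epsilon(a_0+\nu)+21\epsilon\nu .$$
The total coefficients of $a_0$ and of $a_1$ are both at most $1-0.95\epsilon+\epsilon^2$. By (16) again,
$$\frac1q\operatorname{tr}(Q'-Q)\le-0.475\,\epsilon+\epsilon^2+0.022\,\epsilon .$$

The second term of $M$ is at most $(\epsilon s+\epsilon s/40)/s_0=0.41\,\epsilon$. The third is at most $L\epsilon^2\|VP\|_F^2/q\le1.001L\epsilon^2$. Since $L\ge1$,
$$M(Z',w')\le-0.043\,\epsilon+2.001\,L\epsilon^2 .$$
The choice $\epsilon=1/(100L)$ proves (15).

**Step 5: Conclusion.** All states of the algorithm are admissible. Let $\lambda_*$ be the smallest of the first $k+1$ levels, and suppose that $q\lambda_*>1000\,\mathcal E^2$. Then (15) applies to each of the $k$ layers. Initially $Q=4\tau^2Y^TY$, and the choice $\ell=\operatorname{tr}Q/q$ gives
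$$\Phi(0,0)\le1+\log\big(4\tau^2\|Y\|_F^2/q\big).$$
Together with (13), this shows that in every case
$$q\lambda_*\le\max\Big\{1000\,\mathcal E^2,\ 4e\,\tau^2\|Y\|_F^2\,e^{-k/(5000L)}\Big\}.\tag{17}$$
Insert (17) into (12). Since $1+4.6\sqrt{1000}<150$ and $4.6\sqrt{4e}<16$, we obtain (5). ∎

## B Proof of Theorem 2

Put $t=s/(4C_1^2)$, $\tau=2C_2$ and $\ell=4p+1$. Suppose that there is a $(t,\tau)$-defective subspace of dimension $\ell$, with weights $\omega$. Let $V\in\mathbb R^{n\times d}$ consist of an orthonormal basis of it, followed by zero columns. With $a=\sum_i\|v_i\|_2^2/\omega_i$, inequality (2) and Cauchy–Schwarz give
$$a+\tau^2\|KV\|_F^2<\ell,\qquad\|V\|_{2,1}\le\sqrt{ta}.\tag{18}$$
Taking $X=0$ and $E=0$ in (6) shows $\operatorname{rank}\Delta(0)\le p$. Taking $X=V$ and $E=-KV$ then yields
$$\sqrt{\ell-2p}=\operatorname{dist}_{2p}(V)\le\operatorname{dist}_p(\Delta(0)-V)\le\tfrac12\big(\sqrt a+\tau\|KV\|_F\big)<\sqrt{\ell/2}.$$
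Thus $\ell<4p$, a contradiction. ∎

## C Proof of Theorem 3

Consider the selected state. We have $\Pi_JY=\Pi_JR+\Pi_JK_{J^c}Z_{J^c}$. By the definition of $Q$ and (11),
$$\|\Pi_JYu\|_2\le\Big(\frac1{2\tau}+\sqrt5\,\|K\|_2\Big)\sqrt{u^TQu}\le\frac{(1+\sqrt5)\sqrt L}{2\tau}\sqrt{u^TQu}.$$
Here $\mathcal E=0$. By (10) and (17), all unit vectors $u$ in a subspace of codimension at most $2r$ satisfy
$$\|\Pi_JYu\|_2<8\sqrt L\,\|Y\|_F\,e^{-k/(10^4L)}\le\chi .$$
Since $|J|\le3s$, the definition of $\chi$ implies $\operatorname{rank}(\Pi_JY)\le2r$.

Let $S$ be the support of $X$ and $I=S\setminus J$. Then $\Pi_JY=\Pi_JK_IX_I$, and $\Pi_JK_I$ is injective because $|J\cup S|\le4s$. Hence $\operatorname{rank}X_I\le2r$. By $(2r+1)$-wise independence, $|I|\le2r$ and the rows of $X_I$ are independent.

It follows that $\operatorname{range}(\Pi_JY)=\operatorname{range}(\Pi_JK_I)$, that is, $\operatorname{range}[K_J\ \ Y]=\operatorname{range}K_{J\cup S}$. No further column lies in this space, so $\hat S=J\cup S$. As $K_{\hat S}$ is injective, the claim follows. ∎

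## D Proof of Theorem 4

Let $V\in\mathbb R^{n\times\ell}$ be an orthonormal basis of a defective subspace with weights $\omega$, where $\ell\ge1$. Put $M=\sum_iv_iv_i^T/\omega_i$ and $y=\tau\|KV\|_F$. By (2), $M+\tau^2V^TK^TKV\prec I_\ell$. Therefore
$$\|M\|_F^2\le\operatorname{tr}M\le\ell-y^2 .$$
Cauchy–Schwarz gives
$$\sum_{i,j}|v_i^Tv_j|\le\Big(\sum_{i,j}\omega_i\omega_j\Big)^{1/2}\Big(\sum_{i,j}\frac{(v_i^Tv_j)^2}{\omega_i\omega_j}\Big)^{1/2}\le t\|M\|_F .$$

Under either hypothesis, $\|BV\|_F/\tau\le\sqrt\ell/3$. For $B=K$ this uses $\|KV\|_F\le\sqrt\ell/\tau$. Since $B^TK$ has unit diagonal,
$$\begin{aligned}\ell&=\operatorname{tr}(V^TB^TKV)-\sum_{i\ne j}(B^TK)_{ij}\,v_i^Tv_j\\&\le\frac{\sqrt\ell}{3}\,y+t\mu\sqrt{\ell-y^2}\le\sqrt\ell\,\sqrt{\ell/9+t^2\mu^2}.\end{aligned}$$
Hence $\ell\le\frac98t^2\mu^2$. ∎

## E Proof of Theorem 5

The construction is in the spirit of the nearly orthogonal systems in [21]. Write $s=d\ell$, let $U$ be a Hadamard matrix of order $d$, and put
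$$C=\frac{U}{\sqrt d}\otimes\frac{\mathbf 1_\ell\mathbf 1_\ell^T}{\ell},\qquad G=\begin{pmatrix}I_s&C\\C^T&I_s\end{pmatrix}.$$
The entries of $C$ have absolute value $\sqrt d/s$. It has $d$ singular values equal to one, and the others vanish. So $G$ is positive semidefinite with a kernel of dimension $d$, and $K=G^{1/2}$ has unit columns and coherence $\sqrt d/s$.

Let $V\in\mathbb R^{2s\times d}$ be a basis of this kernel. Write $V=X-X'$, with $X$ supported on the first $s$ rows and $X'$ on the last $s$ rows. Then $KX=KX'$, so the errors of any decoder on $X$ and $X'$ differ by $V$. One of them has rank at least $d/2=s^2\mu^2/2$. ∎

## F Proof of Theorem 6

**Part 1.** Put $\ell=\min\{n,144t\}$ and $p=\lceil64\,\ell\log(en/\ell)/m\rceil$. It suffices to exclude a $(t,4)$-defective subspace of dimension $p$.

As in (18), an orthonormal basis $V$ of such a subspace satisfies $\|V\|_{2,1}<\sqrt{tp}$. Its rows have norm at most one, so $p=\|V\|_F^2\le\|V\|_{2,1}$. We may therefore assume $p<t\le\ell$.

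We use two standard facts.

- For $|I|=\ell$, all singular values of $K_I$ lie within $\sqrt{\ell/m}+u$ of one with probability at least $1-2e^{-mu^2/2}$ [19].
- If a closed set has standard Gaussian measure at least $1/2$, then the distance to it exceeds $u$ with probability at most $e^{-u^2/2}$ [22].

The first fact, with $u=1/8$, shows that $K_I$ has all singular values in $[3/4,5/4]$ with probability at least $1/2$. By the second, $K_I$ is within Frobenius distance $\sqrt p/4$ of such a matrix, except with probability $e^{-mp/32}$. A union bound over at most $(en/\ell)^\ell$ sets makes this hold for all $I$, except with probability $e^{-mp/64}\le e^{-m/64}$.

On this event, all $\ell$-row-sparse matrices $O,W\in\mathbb R^{n\times p}$ with $O^TO=I_p$ satisfy
$$\|KO\|_*\ge\tfrac34p-\tfrac14p=\tfrac p2,\qquad\|KW\|_*\le\big(\tfrac54+\tfrac14\big)\sqrt p\,\|W\|_F.\tag{19}$$

Split $V=V_1+V_2+\cdots$ into groups of $\ell$ rows, ordered by decreasing norm. Then
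$$\sum_{j\ge2}\|V_j\|_F\le\sqrt p/12 .$$
Indeed, the sum is empty if $\ell=n$, and otherwise it is at most $\|V\|_{2,1}/\sqrt\ell$.

Let $O$ be an orthonormal polar factor of $V_1$, supported on the same $\ell$ rows. The singular values $\sigma_j$ of $V_1$ lie in $[0,1]$, so
$$\|V_1-O\|_F^2=\sum_j(1-\sigma_j)^2\le\sum_j(1-\sigma_j^2)=\|V-V_1\|_F^2\le p/144 .$$
By (19),
$$\|KV\|_*\ge\frac p2-\frac32\sqrt p\cdot\frac{\sqrt p}6=\frac p4 .$$
But (2) gives $\|KV\|_2<1/4$, and hence $\|KV\|_*<p/4$. This is a contradiction.

**Part 2.** The Garnaev–Gluskin theorem [23, 19] provides an absolute constant $C_0$ such that every $m\times n'$ matrix with $n'>m$ has a nonzero kernel vector $v$ with
$$\|v\|_1^2\le C_0\max\{1,\,m/\log(en'/m)\}\,\|v\|_2^2 .$$
Take $c=\min\{1/8,\,1/(4C_0)\}$ and $p=\lfloor ct\Lambda/m\rfloor$. We may assume $p\ge1$. Note that $p\le n$.

Choose $p$ disjoint groups of $n'=\lfloor n/p\rfloor\ge n/(2p)$ columns. Since $\Lambda\le2\sqrt{n/t}$, we have $n'/m\ge2\sqrt{n/t}$, and thus $\log(en'/m)\ge\Lambda/2$. Each group therefore supports a nonzero kernel vector with
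$$\|v\|_1^2\le\frac{2C_0m}{\Lambda}\|v\|_2^2<\frac tp\|v\|_2^2 .$$
On that group set $\omega_i=\frac tp|v_i|/\|v\|_1$, and set $\omega_i=0$ outside the groups. Then $\sum_i\omega_i=t$, and each of the $p$ vectors satisfies (2). They lie in the kernel and have disjoint supports, so (2) holds on their span. ∎

## G Proof of Lemma 1

Let $S$ be the support of $X$. We have
$$Z-B^T(KZ-Y)=X-(B^TK-I_n)V .$$
Since $V$ is supported on $S$, the $i$th row of this matrix is $x_i-V^Tc_i$ for a vector $c_i$ supported on $S$ with entries bounded by $\mu$. Therefore
$$\|V^Tc_i\|_A^2=\frac{c_i^TV(V^TV)^{-1}V^Tc_i}{s\mu^2}\le\frac{\|c_i\|_2^2}{s\mu^2}\le1 .$$
Hence all rows outside $S$ are set to zero.

Thresholding moves a row by at most one in $\|\cdot\|_A$, so each row of $V_+$ has $\|\cdot\|_A$-norm at most two. Thus $\operatorname{tr}(A^{-1}V_+^TV_+)\le4s$. The inequality of arithmetic and geometric means gives
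$$\det(V_+^TV_+)^{1/d}\le\frac{4s}{d}\det(A)^{1/d}=\frac{4s^2\mu^2}{d}\det(V^TV)^{1/d}.\qquad∎$$
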